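\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{indentfirst}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\def\R{\mathbb{R}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}
\def\thH{\theta_{\mathrm{Hopf}}}
\def\thG{\theta_{\mathrm{game}}}
\def\thL{\theta_{\mathrm{lin}}}

\title{Two-sided Hopf Bounds for Balanced Linear Differential Games,\\ Uniform in Time and Polynomial in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove an a priori bound on the error of the generalized Hopf formula for the non-convex Hamilton-Jacobi partial differential equations (HJ PDE) of linear differential games. The formula replaces a grid by a maximization over one vector, but in general it gives only a lower bound for the viscosity solution.

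We assume that the dynamics are linear, that the control sets are compact, convex and balanced, and that the terminal cost is even and convex. We show that the same formula gives an \emph{upper} bound after two changes: the state and the control set of the maximizing player are dilated by $32d^2+1$, where $d$ is the dimension, and a maximum is taken with the values at the origin at later starting times. The factor does not depend on the horizon, the dynamics or the control sets. For a Lipschitz cost it drops to $O(d\log N)$ if one accepts the error of a time discretization with $N$ steps. No factor below $d$ is possible. If the minimizing player's sets need not be balanced, no finite factor is possible even in the plane.

These bounds come from a theorem on $N$-step linear games with balanced convex constraints on both the state and the control. There, the Hopf bound maximized over starting times, the optimal nonlinear feedback and the optimal linear feedback all agree within a factor $O(d\min\{d,\log N\})$. For polyhedral data, the value of such a game can therefore be approximated within this factor in polynomial time.
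\end{abstract}

\noindent{\footnotesize {\bf Mathematics Subject Classification (MSC2020)}: 35F21, 49L25, 49N70, 91A23, 93B36, 15A60}

\section{Introduction}\label{sec1}

The value of a zero-sum differential game solves a HJ PDE whose Hamiltonian is usually neither convex nor concave in the co-state \cite{ES}. Grid methods for it have a cost exponential in the dimension. Following Darbon and Osher \cite{DO}, Chow, Darbon, Osher and Yin \cite{CDOY1,CDOY} proposed to evaluate the solution point by point, by maximizing a Hopf-type functional over the bi-characteristics through the point. Their conjectured maximization principle becomes explicit for the linear game
\begin{equation}\label{dyn}
\dot x(s)=M(s)x(s)+a(s)+b(s),\qquad a(s)\in A(s),\quad b(s)\in B(s),
\end{equation}
in which $a$ maximizes and $b$ minimizes a convex terminal cost $g(x(T))$; see \cite[Section 3.4, Example 3]{CDOY}. In this form it has been applied to guidance problems \cite{Kir}.

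The number that the formula produces is the result of a game in which the minimizer is told the whole future of $a$. It equals the viscosity solution under additional conditions \cite{KS,Rub,YD}, and otherwise it can be too small. In a safety problem this is the dangerous direction, since a state may be declared safe when no feedback can protect it. A user of the formula therefore needs to know how wrong it can be when no exactness condition is available. One might expect the advantage of foresight to accumulate over time, so that no bound uniform in the horizon exists.

We show that it does not accumulate when the data are symmetric. Let $\Phi_C$ denote the support function of a set $C$. For $\lambda\ge0$, the generalized Hopf formula with the maximizer's set dilated by $\lambda$ is
\begin{equation}\label{hopf}
\psi_\lambda(x,t)=\sup_{v\in\R^d}\bigg\{\langle x,v\rangle-g^*(p(T))-\int_t^T\big\{\Phi_{B(s)}(p(s))-\lambda\Phi_{A(s)}(p(s))\big\}\,ds\ :\
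\begin{matrix}\dot p=-M^\top p,\\ p(t)=v\end{matrix}\bigg\}.
\end{equation}
We add one scalar to the maximization, a starting time, and put
\begin{equation}\label{Hopf}
\Psi_\lambda(x,t)=\max\Big\{\psi_\lambda(\lambda x,t),\ \sup_{t\le s\le T}\psi_\lambda(0,s)\Big\}.
\end{equation}
The two constants in our results are
\begin{equation}\label{kappa}
\kappa(d,N)=1+8d\,\min\{4d,\ \log(N+2)\},\qquad \kappa_d=32d^2+1\ \ge\ \kappa(d,N).
\end{equation}
The formal statements are in sections \ref{sec3}--\ref{sec5}. In brief, we prove the following.
\begin{enumerate}
\item \textbf{Two-sided Hopf bound} (Theorem \ref{thm:pde}). Suppose that the coefficients are continuous, $A(s)$ and $B(s)$ are compact, convex and balanced (i.e.\ $C=-C$), and $g$ is even and convex. Then the viscosity solution $\varphi$ satisfies, for every horizon,
\[
\Psi_1(x,t)\ \le\ \varphi(x,t)\ \le\ \Psi_{\kappa_d}(x,t).
\]
For Lipschitz $g$ one may replace $\kappa_d$ by $\kappa(d,N)$, with an additive error $O(\kappa(d,N)/N)$.

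\item \textbf{State constraints and linear feedback} (Theorem \ref{thm:disc}). Consider an $N$-step linear game in which the minimizer must keep the state and the control in given balanced convex sets, against disturbances from balanced compact convex sets. Suppose that this is possible with foresight, from every starting time, against disturbances that are $\kappa(d,N)$ times larger. Then it is possible without foresight, by a \emph{linear} strategy.

\item \textbf{Sharpness} (section \ref{sec5}). In both statements the factor must be at least $d$, in the second one already for $N=d$. Thus the dependence on the dimension is optimal up to a factor $O(\min\{d,\log N\})$, which we do not know how to remove. Neither the symmetry of $B(s)$ nor the supremum over $s$ in \eqref{Hopf} can be dropped.
\end{enumerate}
The lower bound $\Psi_1\le\varphi$ is elementary, and the contribution is the upper bound. We make no claim about nonlinear dynamics.

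The proof compares the clairvoyant player with a least-squares regulator. Their trajectories differ by a free motion of the system, which we expand in an orthonormal basis adapted to time. The past influences the future only through the current state and control, so the matrix of this basis has corners of rank at most $2d$. We show that the entries of such a matrix can be replaced by their absolute values at a cost that does not depend on its size. This bounds the regulator's constraint violation on average, and a minimax argument over the least-squares weights makes the bound uniform.

Section \ref{sec2} reviews linear differential games and earlier work. Section \ref{sec3} contains the proofs of the two theorems, first in discrete time and then for the HJ PDE. Consequences for computation are drawn in section \ref{sec4}, and the examples are in section \ref{sec5}.

\section{Review of Linear Differential Games and the Hopf Formula}\label{sec2}

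\subsection{Linear Differential Games and their Hamilton-Jacobi Equations}

We work under the following assumptions.
\begin{enumerate}
\item[(A1)] $M:[0,T]\to\R^{d\times d}$ is continuous.
\item[(A2)] $A(s)$ and $B(s)$ are non-empty compact convex balanced subsets of $\R^d$, continuous in $s$ for the Hausdorff distance. They may have empty interior.
\item[(A3)] $g:\R^d\to\R$ is even and convex.
\end{enumerate}
Controls are measurable selections of $A$ and $B$. A strategy of the minimizer is a map $\beta$ from controls $a$ to controls $b$ such that, for each $s$, the restriction of $\beta[a]$ to $[t,s]$ depends only on that of $a$. The value is
\[
\varphi(x,t)=\inf_\beta\sup_a\ g(x(T)),
\]
where $x(\cdot)$ solves \eqref{dyn} with $b=\beta[a]$ and $x(t)=x$. By the theorem of Evans and Souganidis \cite{ES}, localized to bounded sets, $\varphi$ is the viscosity solution of
\begin{equation}\label{HJ}
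\partial_t\varphi-H(x,\nabla_x\varphi,t)=0,\qquad \varphi(\cdot,T)=g,
\end{equation}
with
\[
H(x,p,t)=-\langle M(t)x,p\rangle+\Phi_{B(t)}(p)-\Phi_{A(t)}(p).
\]
Replacing $t$ by $T-t$ gives the initial value form used in \cite{CDOY}.

Let $S(s)$ be the transition matrix of $\dot x=Mx$ from time $s$ to time $T$. Write $\bA[s,s']$ for the set of all integrals $\int_s^{s'}S(r)a(r)\,dr$ of controls $a$, and define $\bB[s,s']$ in the same way. These sets are compact, convex and balanced, and they add under concatenation of intervals.

\subsection{The Hopf Formula and its Connection with Open-loop Play}

The first part of the next lemma is the classical reading of the Hopf formula as a programmed max-min \cite{KS}.

\begin{Lemma}\label{lem:open}
Under (A1)--(A3),
\begin{equation}\label{maxmin}
\psi_\lambda(x,t)=\max_{y\in\bA[t,T]}\ \min_{w\in\bB[t,T]}\ g\big(S(t)x+\lambda y+w\big).
\end{equation}
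Moreover $\Psi_1\le\varphi$.
\end{Lemma}

\begin{proof}
By the minimax theorem, $\min_{w\in\bB[t,T]}g(z+w)=\sup_q\{\langle q,z\rangle-g^*(q)-\Phi_{\bB[t,T]}(q)\}$. Put $z=S(t)x+\lambda y$ and maximize over $y$. With $p(s)=S(s)^\top q$, the result is \eqref{hopf}.

Playing a fixed control that realizes the maximum in \eqref{maxmin} shows that $\varphi(x,t)\ge\psi_1(x,t)$. Now let $s\in[t,T]$, and let $y\in\bA[s,T]$ attain $\psi_1(0,s)$. Realize $y$ by a control $a$ that vanishes before time $s$. A strategy responds to $a$ and to $-a$ in the same way up to time $s$. Hence the two terminal states $x_\pm$ satisfy $\frac12(x_+-x_-)\in y+\bB[s,T]$. By (A3),
\[
\psi_1(0,s)\le g\big(\tfrac12(x_+-x_-)\big)\le\max\{g(x_+),g(x_-)\}.\qedhere
\]
\end{proof}

When $H$ depends only on $p$, the Hopf formula is exact \cite{Hopf,BE}. For time-dependent Hamiltonians, conditions for exactness are studied in \cite{KS,Rub}. Expressions of the form $\Psi_1$ are known to be exact in some special games; see \cite[Section 4]{YD}, which also discusses the limits of the approach of \cite{CDOY} for games. In general the winning sets are given by Pontryagin's alternating integral \cite{Pon}, a limit of arbitrarily many Minkowski sums and differences. Computable upper and lower bounds for constrained linear games are constructed in \cite{LMD}. We know of no earlier a priori bound on the gap between the Hopf formula and the value that depends only on the dimension.

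A parallel question is how much is lost by using linear strategies, which can be optimized by convex programming \cite{BGGN,GKM}. Affine strategies are optimal for a class of multistage problems with a scalar state \cite{BIP}, and approximation ratios are known for two-stage problems \cite{BG}. For bounded disturbances, nonlinear controllers can be strictly better than linear ones \cite{Sto}. If amplitudes are replaced by energies, Arveson's distance formula \cite{Arv} expresses the optimal causal performance exactly as a supremum over starting times. Theorem \ref{thm:disc} may be read as a substitute for that formula under hard constraints.

Three ideas in our proof have precedents. Least-squares regulators are compared with clairvoyant ones in \cite{GH}. For time-invariant systems, Boyd and Doyle \cite{BD} bound the peak gain by the energy gain times a multiple of the state dimension; the first bound in Lemma \ref{lem:abs} is a time-varying form of their inequality. Finally, Goranci et al.\ \cite{GHRSS} build oblivious routings in graphs by mixing weighted least-squares solutions, using a bound of Schild, Rao and Srivastava \cite{SRS} on the entrywise absolute value of a projection. We use the same mixing device. The added difficulties here are causality and uniformity in the size of the problem.

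\section{Two-sided bounds for the value of a linear game}\label{sec3}

\subsection{A discrete system with state constraints}

Fix $N\ge1$, arbitrary $d\times d$ matrices $F_n$, and subspaces $E_n\subset\R^d$ with $E_N=\{0\}$. We consider
\begin{equation}\label{disc}
x_0=a_0,\qquad x_n=F_nx_{n-1}+b_{n-1}+a_n\quad(1\le n\le N),\qquad b_n\in E_n.
\end{equation}
Write $z_n=(x_n,b_n)\in Z_n=\R^d\times E_n$ and $Z=Z_0\times\dots\times Z_N$. Then \eqref{disc} reads $Dz=a$ for a linear map $D:Z\to(\R^d)^{N+1}$. Our assumptions are the following.
\begin{enumerate}
\item[(D1)] The disturbance $a$ ranges over $\cA=A_0\times\dots\times A_N$, where each $A_n\subset\R^d$ is non-empty, compact, convex and balanced.
\item[(D2)] The payoff is $Q(z)=\max_nq_n(z_n)$, where each $q_n$ is a seminorm on $Z_n$.
\end{enumerate}
Thus $Q(z)\le1$ expresses balanced convex constraints on the state and the control at every step. These may be coupled, so that the admissible controls depend on the state.

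A \emph{strategy} is a map $\sigma:\cA\to Z$ such that $D\sigma(a)=a$ and $\sigma(a)_n$ depends only on $a_0,\dots,a_n$. Since $a_n$ can be recovered from the observed states, this is the same as a state feedback with memory. A \emph{linear strategy} is a block lower triangular linear map $L$ with $DL=I$. Put
\[
\thG=\inf_\sigma\ \sup_{a\in\cA}Q(\sigma(a)),\qquad \thL=\min_L\ \max_{a\in\cA}Q(La).
\]
The last minimum is attained, since a seminorm attains its minimum on a finite-dimensional affine space.

For $0\le m\le N+1$, let $Z^m$ be the space of those $z\in Z$ with $z_n=0$ for all $n<m$. Let $a^m$ be the sequence $a$ with its entries before step $m$ replaced by zero. The result with foresight, from the worst starting time, is
\begin{equation}\label{thH}
\thH=\max_{0\le m\le N}\ \max_{a\in\cA}\ \min\{Q(z):\ z\in Z^m,\ Dz=a^m\}.
\end{equation}

\noindent\textbf{Remark 1}: Let $q_n^\circ$ be the support function of $\{q_n\le1\}$, and set $p_{N+1}=0$. Dualizing the minimum in \eqref{thH} gives
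\[
\thH=\max_m\ \sup_{p_m,\dots,p_N}\bigg\{\sum_{n=m}^N\Phi_{A_n}(p_n)\ :\ \sum_{n=m}^Nq_n^\circ\big(p_n-F_{n+1}^\top p_{n+1},\,-p_{n+1}\big)\le1\bigg\}.
\]
This is a discrete Hopf formula over co-state sequences, of the kind considered in \cite[Section 3.2]{CDOY}. If the state is constrained only at the last step, the constraint forces $p_n=F_{n+1}^\top p_{n+1}$ for $n<N$, and a single vector remains.

\subsection{Comparison of least-squares strategies with clairvoyant play}

We begin with a lemma on matrices. We write $\|R\|$ for the Euclidean operator norm, $\|R\|_F$ for the Frobenius norm, and $|R|$ for the matrix of absolute values of the entries of $R$.

\begin{Lemma}\label{lem:abs}
Let $R=(R_{nm})_{0\le n,m\le N}$ be a real block matrix, with blocks of any sizes, such that $\|R\|\le1$ and $R_{nm}=0$ for $n<m$. Suppose that each corner
\[
R^{(r)}=(R_{nm})_{n\ge r\ge m},\qquad 0\le r\le N,
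\]
has rank at most $k$. Then
\[
\big\|\,|R|\,\big\|^2\le2k\,\min\{2k,\ \log(N+2)\}.
\]
\end{Lemma}

\begin{proof}
Put $\tau_{nm}=\|R_{nm}\|_F$, so that $\|\,|R_{nm}|\,\|\le\tau_{nm}$. It suffices to bound
\[
J=\sum_{n\ge m}\xi_n\eta_m\tau_{nm}
\]
for non-negative numbers with $\sum\xi_n^2=\sum\eta_m^2=1$. By continuity we may take them positive.

\emph{First bound.} Divide $[0,1)$ into consecutive intervals of lengths $\xi_0^2,\dots,\xi_N^2$, and let $n(t)$ be the index of the interval containing $t$. Define $m(s)$ in the same way from the lengths $\eta_m^2$. Put
\[
K(t,s)=\frac{\tau_{n(t)m(s)}}{\xi_{n(t)}\,\eta_{m(s)}}
\]
on $[0,1)^2$, and $K=0$ elsewhere. Then
\[
J=\iint K=\int_0^2\Big(\int K(c-s,s)\,ds\Big)dc .
\]
Fix $c$. The inner integrand vanishes outside the set $\Sigma$ of those $s$ with $s,c-s\in[0,1)$ and $n(c-s)\ge m(s)$. Suppose that $\Sigma$ is non-empty, and let $r=m(s^*)$, $s^*\in\Sigma$, be the largest value of $m$ on $\Sigma$. We claim that
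\[
n(c-s)\ge r\ge m(s)\qquad\text{for all }s\in\Sigma .
\]
This is clear if $m(s)=r$. If $m(s)<r$, then $s<s^*$, and so $n(c-s)\ge n(c-s^*)\ge r$.

Thus all blocks met by the inner integral lie in the single corner $R^{(r)}$. By the singular value decomposition, $R^{(r)}=\sum_{l=1}^kf^l(h^l)^\top$ with vectors $f^l,h^l$ of length at most one. Denoting their blocks by subscripts, we have $\tau_{nm}\le\sum_l|f^l_n|\,|h^l_m|$ for $n\ge r\ge m$. Hence
\[
\int K(c-s,s)\,ds\le\sum_{l=1}^k\bigg(\int_\Sigma\frac{|f^l_{n(c-s)}|^2}{\xi^2_{n(c-s)}}\,ds\bigg)^{1/2}\bigg(\int_\Sigma\frac{|h^l_{m(s)}|^2}{\eta^2_{m(s)}}\,ds\bigg)^{1/2}\le\sum_{l=1}^k|f^l|\,|h^l|\le k .
\]
Integrating over $c$ gives $J\le2k$.

\emph{Second bound.} For $n\ge m$ put $w_{nm}=\eta_m^2+\xi_m^2+\dots+\xi_n^2$. We have $w_{nm}\le\sum_{r=m}^n(\xi_r^2+\eta_r^2)$ and $\|R^{(r)}\|_F^2\le k$. Therefore
\[
\sum_{n\ge m}w_{nm}\tau_{nm}^2\le\sum_r(\xi_r^2+\eta_r^2)\,\|R^{(r)}\|_F^2\le2k .
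\]
For fixed $m$, the inequalities $\xi_n^2/w_{nm}\le\log w_{nm}-\log(w_{nm}-\xi_n^2)$ telescope in $n$. Together with Jensen's inequality, this gives
\[
\sum_{n\ge m}\frac{\xi_n^2\eta_m^2}{w_{nm}}\le\sum_m\eta_m^2\log\big(1+\eta_m^{-2}\big)\le\log(N+2).
\]
By the Cauchy-Schwarz inequality, $J^2\le2k\log(N+2)$.
\end{proof}

Next, give each $Z_n$ an inner product, and give $Z$ their sum, denoted by $(\cdot,\cdot)$. The free motions that start at step $m$ or later form the space
\[
\cN_m=Z^m\cap\ker D,\qquad \cN_0\supset\cN_1\supset\dots\supset\cN_{N+1}=\{0\}.
\]
Choose an orthonormal basis of each orthogonal difference $\cN_m\ominus\cN_{m+1}$. Together these form an orthonormal basis $(e_j)$ of $\cN_0$, and we write $m(j)=m$ when $e_j\in\cN_m\ominus\cN_{m+1}$.

For $y\in\R^d$, consider the $z\in Z^n$ for which $Dz$ has entry $y$ at step $n$ and zero elsewhere. They form a translate of $\cN_n$, which is non-empty because we may take $b=0$. Let $L_ny$ be the element of this translate that is orthogonal to $\cN_n$. Then
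\[
La=\sum_{n=0}^NL_na_n
\]
is a linear strategy. We call it the \emph{least-squares strategy}.

\begin{Lemma}\label{lem:id}
Fix $a$. For $0\le m\le N+1$, let $z^m\in Z^m$ be any solution of $Dz^m=a^m$. Then the least-squares strategy satisfies
\begin{equation}\label{identity}
La=z^0+\sum_j\big(e_j,\ z^{m(j)+1}-z^0\big)\,e_j .
\end{equation}
\end{Lemma}

\begin{proof}
Since $La-z^0\in\cN_0$, it is enough to show that $(e_j,La)=(e_j,z^{m+1})$ for $m=m(j)$. If $n\le m$, then $e_j\in\cN_n$, so $(e_j,L_na_n)=0$. On the other hand, $\sum_{n>m}L_na_n-z^{m+1}$ belongs to $\cN_{m+1}$, which is orthogonal to $e_j$.
\end{proof}

We now tie the inner product to the payoff. Suppose that each $q_n$ is a \emph{polyhedral norm}, i.e.
\[
q_n(z_n)=\max_{i\in I_n}|\ell_i(z_n)|,
\]
where the $I_n$ are disjoint finite sets and the linear forms $\ell_i$, $i\in I_n$, span the dual of $Z_n$. We regard each $\ell_i$ as a form on $Z$ and put $I=\bigcup_nI_n$. For a linear strategy $L$ let
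\[
c_i(L)=\max_{a\in\cA}|\ell_i(La)|,\qquad\text{so that}\qquad\thL=\min_L\max_{i\in I}c_i(L).
\]

\begin{Lemma}\label{lem:avg}
Assume (D1), (D2), and that the $q_n$ are polyhedral norms. Let $(\pi_i)_{i\in I}$ be positive numbers with sum one. Then the least-squares strategy $L$ for the inner product $(z,z')=\sum_i\pi_i\ell_i(z)\ell_i(z')$ satisfies
\[
\sum_i\pi_i\,c_i(L)\le\kappa(d,N)\,\thH .
\]
\end{Lemma}

\begin{proof}
Put $\mu_j=\sum_i\pi_i|\ell_i(e_j)|$. Then $|(e_j,z)|\le\mu_jQ(z)$ for every $z\in Z$. Given $a\in\cA$, definition \eqref{thH} lets us choose all the $z^m$ in Lemma \ref{lem:id} with $Q(z^m)\le\thH$. Applying $\ell_i$ to \eqref{identity} and maximizing over $a$, we obtain
\[
c_i(L)\le\thH\Big(1+2\sum_j\mu_j|\ell_i(e_j)|\Big).
\]
Consequently
\begin{equation}\label{avg}
\sum_i\pi_ic_i(L)\le\thH\Big(1+2\sum_j\mu_j^2\Big).
\end{equation}

Let $R$ be the matrix with entries $\sqrt{\pi_i}\,\ell_i(e_j)$. Put row $i$ in block $n$ if $i\in I_n$, and put column $j$ in block $m(j)$. The columns of $R$ are orthonormal, so $\|R\|\le1$. The matrix is block lower triangular because $e_j\in Z^{m(j)}$. Also $\mu=|R|^\top\sqrt\pi$, and $\sqrt\pi$ is a unit vector. Hence $\sum_j\mu_j^2\le\|\,|R|\,\|^2$.

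It remains to bound the rank of $R^{(r)}$. The vectors $e_j$ with $m(j)\le r$ span $\cN_0\ominus\cN_{r+1}$. Let $z$ be an element of this space with $z_r=0$, and let $z'$ agree with $z$ after step $r$ and vanish up to step $r$. Because $z_r=0$, the sequence $z'$ again solves \eqref{disc} with $a=0$. Thus $z'\in\cN_{r+1}$, and $0=(z,z')=(z',z')$. This shows that, on $\cN_0\ominus\cN_{r+1}$, the entry $z_r$ determines $z_n$ for all $n\ge r$. Therefore
\[
\operatorname{rank}R^{(r)}\le\dim Z_r\le2d .
\]
Lemma \ref{lem:abs} with $k=2d$ gives $\sum_j\mu_j^2\le4d\min\{4d,\log(N+2)\}$. We conclude by \eqref{avg} and \eqref{kappa}.
\end{proof}

\subsection{Two-sided bound for games with state constraints}

The weights in Lemma \ref{lem:avg} are arbitrary. This allows us to pass from the average to the maximum.

\begin{Theorem}\label{thm:disc}
If (D1) and (D2) hold, then
\[
\thH\ \le\ \thG\ \le\ \thL\ \le\ \kappa(d,N)\,\thH .
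\]
\end{Theorem}

\begin{proof}
Let $\sigma$ be a strategy, $a\in\cA$ and $0\le m\le N$. The disturbances $a^m$ and $-a^m$ belong to $\cA$ and agree before step $m$. Hence $z=\frac12(\sigma(a^m)-\sigma(-a^m))$ lies in $Z^m$. It solves $Dz=a^m$ and satisfies $Q(z)\le\sup_\cA Q\circ\sigma$. This proves the first inequality. The second is immediate.

For the third, assume first that the $q_n$ are polyhedral norms. The linear strategies form an affine space, on which each $c_i$ is convex. So the set
\[
\{y\in\R^I:\ \text{there is a linear strategy $L$ with $y_i\ge c_i(L)$ for all $i$}\}
\]
is convex. It does not meet the open convex set $\{y:\max_iy_i<\thL\}$. Separating the two, we find a probability vector $\pi^*$ such that $\sum_i\pi_i^*c_i(L)\ge\thL$ for every linear strategy $L$. Apply Lemma \ref{lem:avg} with $\pi_i=(1-\varepsilon)\pi_i^*+\varepsilon/|I|$. Since $c_i\ge0$, we get $(1-\varepsilon)\thL\le\kappa(d,N)\thH$. Now let $\varepsilon\to0$.

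For general seminorms, choose polyhedral norms $q_n^\varepsilon$ with $q_n\le q_n^\varepsilon\le q_n+\varepsilon|\cdot|$, and mark the corresponding quantities by $\varepsilon$. Then
\[
\thL\le\thL^\varepsilon\le\kappa(d,N)\,\thH^\varepsilon ,
\]
so it suffices to prove $\limsup_{\varepsilon\to0}\thH^\varepsilon\le\thH$. Fix $\delta>0$ and $m$. Take a minimizer in \eqref{thH} for some $a$, and add to it the solution of \eqref{disc} with $b=0$ and disturbance $(a'-a)^m$. For $a'$ near $a$, this is a competitor for $a'$ with payoff at most $\thH+\delta$. By compactness of $\cA$, such competitors can be chosen in one bounded set for all $a'\in\cA$ and all $m$. Hence $\thH^\varepsilon\le\thH+\delta+C_\delta\varepsilon$, which proves the claim.
\end{proof}

\noindent\textbf{Remark 2}: Cancelling each disturbance separately gives the bound $\thG\le(N+1)\thH$. It diverges under refinement of the time step. The bound $\kappa(d,N)\le\kappa_d$ is what permits the passage to the HJ PDE.

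\subsection{Two-sided Hopf bound for the viscosity solution}

\begin{Theorem}\label{thm:pde}
Assume (A1)--(A3), and let $\varphi$ be the viscosity solution of \eqref{HJ}. Then for all $x\in\R^d$ and $0\le t\le T$,
\begin{equation}\label{main1}
\Psi_1(x,t)\le\varphi(x,t)\le\Psi_{\kappa_d}(x,t).
\end{equation}
If moreover $g$ is Lipschitz, then for every $N\ge1$ and every $\lambda\ge\kappa(d,N)$,
\begin{equation}\label{main2}
\varphi(x,t)\le\Psi_\lambda(x,t)+\frac{\lambda}{N}\,\mathrm{Lip}(g)\,\rho\,(T-t),
\end{equation}
where $\rho=\max\{|S(s)a|:\ t\le s\le T,\ a\in A(s)\}$.
\end{Theorem}

\begin{proof}
The lower bound is in Lemma \ref{lem:open}. Fix $N$ and $\lambda\ge\kappa(d,N)$. Put $c=\Psi_\lambda(x,t)$ and $G=\{g\le c\}$. This set is closed, convex and balanced, and it contains $0$ because $c\ge\psi_\lambda(0,T)=g(0)$. Let $A_0$ be the segment with end points $\pm S(t)x$. By \eqref{maxmin}, and since $G+\bB[t,T]$ is convex and balanced,
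\begin{equation}\label{incl}
\lambda\big(A_0+\bA[t,T]\big)\subset G+\bB[t,T],\qquad \lambda\bA[s,T]\subset G+\bB[s,T]\quad(t\le s\le T).
\end{equation}

Let $h=(T-t)/N$ and $t_n=t+nh$. Choose $\eta>\lambda\rho h$, and let $G_\eta$ be the closed $\eta$-neighbourhood of $G$. We define a discrete game by taking all $F_n$ equal to the identity, and
\[
A_n=\bA[t_{n-1},t_n]\quad(1\le n\le N),\qquad B_n=\bB[t_n,t_{n+1}],\quad E_n=\operatorname{span}B_n\quad(0\le n<N).
\]
For $n<N$, let $q_n(z_n)$ be the Minkowski functional of $B_n$ at $b_n$. Let $q_N(z_N)$ be the Minkowski functional of $G_\eta$ at $x_N$. Then (D1) and (D2) hold.

We check that $\thH\le1/\lambda$. Let $a\in\cA$ and $m\ge1$. The second inclusion in \eqref{incl}, at $s=t_m$, provides $b_n\in\lambda^{-1}B_n$, $m\le n<N$, such that
\[
\lambda\Big(\sum_{m<n\le N}a_n+\sum_{m\le n<N}b_n\Big)\in G .
\]
Since $\lambda|a_m|\le\lambda\rho h<\eta$, the trajectory with these controls and disturbance $a^m$ ends in $\lambda^{-1}G_\eta$. Its payoff is thus at most $1/\lambda$. For $m=0$, the first inclusion in \eqref{incl} gives the same conclusion.

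By Theorem \ref{thm:disc}, $\thL\le1$. So there is a rule that computes $b_n\in B_n$ from $a_0,\dots,a_n$ and ensures $x_N\in G_\eta$. In the differential game, feed this rule with
\[
a_0=S(t)x,\qquad a_n=\int_{t_{n-1}}^{t_n}S(s)a(s)\,ds .
\]
On $[t_n,t_{n+1})$, use a control that depends only on $b_n$ and satisfies $\int_{t_n}^{t_{n+1}}S(s)b(s)\,ds=b_n$. This is a strategy, since $b_n$ is known at time $t_n$. Under it $S(t_n)x(t_n)=x_n$ for all $n$, and so $x(T)\in G_\eta$ for every control $a$.

If $g$ is Lipschitz, it follows that $\varphi(x,t)\le c+\mathrm{Lip}(g)\,\eta$. Letting $\eta$ decrease to $\lambda\rho h$ gives \eqref{main2}. For \eqref{main1}, take $\lambda=\kappa_d$, which is allowed for every $N$, and let $N\to\infty$ and $\eta\to0$. All terminal states lie in one bounded set, and $g$ is uniformly continuous on bounded sets. Hence $\varphi(x,t)\le c$.
\end{proof}

\noindent\textbf{Remark 3}: The dilation of the state can be made close to one, at the price of a larger dilation of $A$. For $0<\varepsilon<1$,
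\[
\varphi(x,t)\le(1-\varepsilon)\,\psi_0\Big(\frac{x}{1-\varepsilon},t\Big)+\varepsilon\,\Psi_{\kappa_d/\varepsilon}(0,t).
\]
To see this, let $b^0$ be an optimal control from $x/(1-\varepsilon)$ with $a=0$. Let $\beta$ be a nearly optimal strategy from the origin against the sets $A(s)/\varepsilon$. Play $(1-\varepsilon)b^0+\varepsilon\beta[a/\varepsilon]$, and use the convexity of $g$ and \eqref{main1}.

\section{Consequences for numerical methods}\label{sec4}

\subsection{Approximation of the Value in Polynomial Time}

The maximization in \eqref{hopf} is not concave, and Theorem \ref{thm:pde} concerns its global maximum. A local search gives only a lower bound for it. The linear strategies of Theorem \ref{thm:disc} provide an algorithm with a complete guarantee.

\begin{Corollary}\label{cor:lp}
Assume (D1), (D2), and that the game is given by rational data: the matrices $F_n$, bases of the $E_n$, descriptions $A_n=\{P_n\xi:\ C_n\xi\le\mathbf 1\}$, and finitely many forms $\ell_i$ with $q_n=\max_{i\in I_n}|\ell_i|$. Then, in time polynomial in the size of the data, one can compute $\thL$ and a linear strategy whose worst-case payoff is $\thL\le\kappa(d,N)\,\thG$.
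\end{Corollary}

\begin{proof}
Let $L_n$ be the $n$-th block column of $L$. Since $\cA$ is balanced, $c_i(L)=\sum_n\Phi_{A_n}(L_n^\top\ell_i)$. By linear programming duality,
\[
\Phi_{A_n}(p)=\min\{\langle\mathbf 1,y\rangle:\ y\ge0,\ C_n^\top y=P_n^\top p\}.
\]
Triangularity and $DL=I$ are linear conditions. So, as in \cite{BGGN,GKM}, minimizing $\max_ic_i(L)$ is a linear program of polynomial size. The bound is Theorem \ref{thm:disc}.
\end{proof}

In particular the linear program also yields a certificate of impossibility. If $\thL>\kappa(d,N)$, then no feedback of any kind keeps $Q\le1$.

\subsection{Time-invariant Systems on an Infinite Horizon}

\begin{Corollary}\label{cor:lti}
Consider \eqref{disc} for all $n\ge0$, with $F$, $E$, $A$ and $q$ independent of $n$. Let $A$ be compact, convex and balanced with non-empty interior, and let $q$ be a norm. If some strategy ensures $\sup_nq(z_n)\le\theta$, then a linear time-invariant strategy $z_n=\sum_{m\le n}\Gamma_{n-m}a_m$ ensures $\sup_nq(z_n)\le\kappa_d\,\theta$.
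\end{Corollary}

\begin{proof}
Truncate the game at step $N$, with $E_N=\{0\}$ and $q_N=0$. Theorem \ref{thm:disc} gives a linear strategy with $q(z_n)\le\kappa_d\theta$ for $n<N$. Its blocks $L_{nm}$, $n<N$, are bounded uniformly in $n,m,N$, because $q$ is a norm and $A$ has interior. A diagonal subsequence converges to a linear strategy on the infinite horizon with the same bound. Each shift $(L_{n+k,m+k})_{n,m\ge0}$ is again such a strategy, and so is the average of the first $K$ shifts. Any entrywise limit point of these averages depends only on $n-m$.
\end{proof}

Thus, for such systems, nonlinear state feedback can improve the optimal peak-to-peak gain by a factor of at most $32d^2+1$.

\section{Examples}\label{sec5}

In Examples 1 and 3 we have $M=0$, and we prescribe the control sets on consecutive unit intervals of time. To make them continuous, they are understood to be multiplied by $2\sin^2(\pi s)$, which has integral one on each such interval. A set that is not mentioned is $\{0\}$. We write $\mathbf e_j$ for the coordinate vectors and $[\pm y]$ for the segment from $-y$ to $y$.

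\medskip
\noindent\textbf{Example 1} (The factor is at least $d$.) Let $T=2d$ and $g(x)=\sum_j|x_j|$. For $j=1,\dots,d$, take
\[
B=[\pm d\,\mathbf e_j]\ \text{ on }[2j-2,2j-1],\qquad A=[\pm\mathbf e_j]\ \text{ on }[2j-1,2j].
\]
The maximizer moves each coordinate last and can push it away from zero. Hence $\varphi(0,0)\ge d$.

Let $\lambda<d$, and start from the origin at a time $s$. With foresight, the minimizer cancels in advance every push whose interval $[2j-2,2j]$ begins at or after $s$. At most one other coordinate is pushed, and it contributes at most $\lambda$. Therefore
\[
\Psi_\lambda(0,0)\le\lambda<\varphi(0,0).
\]
If the segments $B$ are made longer than $\lambda$ times the segments $A$, then $\psi_\lambda(0,0)=0$, while still $\varphi(0,0)\ge d$. So the supremum over $s$ in \eqref{Hopf} is needed for every $\lambda$.

For the discrete version, let $N=d$, let each $F_n$ be the identity, and take $A_0=\{0\}$, $E_{j-1}=\R\mathbf e_j$ and $A_j=[\pm\mathbf e_j]$. Put $q_n=0$ for $n<N$ and $q_N=g$. The same reasoning gives $\thH=1$ and $\thG=d$.

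\medskip
\noindent\textbf{Example 2} (Constant coefficients.) The linear growth is not caused by the time dependence of the sets. Let $d=2n$ and $\nu_j=\varepsilon^{3j}$ for a small $\varepsilon>0$. Consider
\[
\dot x_j=\nu_j(-x_j+y_j+a_j),\qquad\dot y_j=\varepsilon\nu_jb_j,\qquad|a_j|,|b_j|\le1,\qquad g=\sum_{j=1}^n|x_j|,
\]
with $T=\varepsilon^{-1/2}/\nu_n$. During the last $u/\nu_j$ units of time, the control $a_j$ can change $x_j(T)$ by up to $1-e^{-u}$, and $b_j$ can change it by up to $\varepsilon(u-1+e^{-u})$.

At the time corresponding to $u=\varepsilon^{-1/2}$, let the maximizer compute the value that $x_j(T)$ would take without further control. From then on, let $a_j=\pm1$ have the sign of that value. This gives
\[
\varphi(0,0)\ge n\big(1-\exp(-\varepsilon^{-1/2})-\varepsilon^{1/2}\big)=n-o(1)\qquad(\varepsilon\to0).
\]
On the other hand, by \eqref{maxmin},
\[
\psi_\lambda(0,s)=\sum_jf\big(\nu_j(T-s)\big),\qquad f(u)=\big(\lambda(1-e^{-u})-\varepsilon(u-1+e^{-u})\big)_+ .
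\]
We have $f(u)\le\lambda\min\{1,u\}$, and $f(u)=0$ for $u\ge1+\lambda/\varepsilon$. Among the numbers $\nu_j(T-s)$ below this threshold, all but the largest are at most $\varepsilon^3(1+\lambda/\varepsilon)$. Hence $\Psi_\lambda(0,0)\le\lambda+o(1)$. So in even dimension no factor below $d/2$ works for all games with constant coefficients.

\medskip
\noindent\textbf{Example 3} (Symmetry is needed.) Suppose that the compact sets $B(s)$ are only required to be convex and to contain $0$. The Hopf formula then has $\Phi_{B(s)}(-p)$ in place of $\Phi_{B(s)}(p)$, and \eqref{maxmin} remains true. We show that no finite factor works, even for $d=2$.

Given $\lambda\ge1$, choose an integer $n>2\lambda$ and put $\delta_j=(9\lambda)^{-j}$. Let $T=3n$. The $j$-th round consists of three unit intervals, on which we take, in this order,
\[
B=[\pm\lambda\delta_j\mathbf e_1],\qquad A=[\pm\delta_j\mathbf e_1],\qquad B=\lambda\operatorname{conv}\{0,\ \mathbf e_2+\delta_j\mathbf e_1,\ \mathbf e_2-\delta_j\mathbf e_1\}.
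\]
Let $g(x)=\max\{2n|x_1|/\delta_n,\ |x_2|\}$. A correction of $x_1$ is free before the push, and after the push it consumes fuel, which is recorded in $x_2$.

With foresight and from any starting time, the minimizer needs fuel only in the round under way, and needs at most $\lambda$ of it. Thus $\Psi_\lambda(0,0)\le\lambda$.

In the actual game, let the maximizer always push $x_1$ away from zero, so that $|x_1|\ge\delta_j$ after the $j$-th push. Suppose that less than $1/2$ unit of fuel is used in some round $j$. Then $|x_1|\ge\delta_j/2$ at the end of that round. The later rounds can reduce $|x_1|$ by at most $2\lambda\sum_{i>j}\delta_i\le\delta_j/4$, so $|x_1(T)|\ge\delta_n/4$. If there is no such round, then $x_2(T)\ge n/2$. In both cases $g(x(T))\ge n/2$, and therefore
\[
\varphi(0,0)\ge n/2>\lambda\ge\Psi_\lambda(0,0).
\]

\end{document}
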